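# When Does Momentum Collapse the Policy in Reinforcement Learning with Verifiable Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

Large momentum coefficients have recently been recommended for reinforcement learning with verifiable rewards (RLVR). In a bandit model with bias-corrected exponential moving average (EMA) momentum, Wang et al. (2026) proved acceleration for coefficients $\beta\le\beta_c$, a range that prevents overshoot. We ask what happens beyond this range. With exact gradients, overshoot causes only a bounded oscillation. With sampled gradients and a large number $K$ of responses, we prove that $\beta_c$ is a sharp threshold for policy collapse. For $\beta\le\beta_c$ and learning rate $\eta$, a batch of order $\eta K$ keeps the objective near its exact-gradient value for polynomially many steps. For any fixed $\beta>\beta_c$ and any batch proportional to $K$, the policy concentrates on $K^{o(1)}$ responses at a deterministic step, although the parameters remain unbiased. A batch of order $\eta K\log K$ is necessary and sufficient to prevent collapse. With a reward baseline, the same threshold governs accuracy. Accuracy never falls below its initial value when $\beta\le\beta_c$, and it can fall arbitrarily close to zero for every $\beta>\beta_c$.

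## 1 Introduction

RLVR trains a language model on its own responses, which are scored by a verifier. The optimizer usually follows a bias-corrected EMA of the sampled gradients (Kingma and Ba, 2015). Wang et al. (2026) analyzed this choice for natural policy gradient (NPG; Kakade, 2001) in a softmax bandit with learning rate $\eta$ and KL coefficient $\gamma$. They proved that the exact-gradient objective strictly improves as the EMA coefficient $\beta$ rises from zero to
$$\beta_c=\Big(\frac{1-\eta\gamma}{1+\eta\gamma}\Big)^2 .$$
They also proved that this gain survives sampling when $\eta\to0$ with $\eta/(1-\beta)$ held at a constant no larger than $1/(4\gamma)$.

In that analysis, $\beta\le\beta_c$ is only a sufficient condition. The expansions of the mean and variance hold uniformly over $\beta\in[0,1)$, and the accompanying AdamW experiments benefit from coefficients as large as $1-10^{-9}$. This leaves a natural question: *does sampled training change in any essential way at $\beta_c$?*

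We show that it does when the number $K$ of responses is large. Sampled NPG divides each reward by the probability of the sampled response. Overshoot turns an earlier increase of a logit into a deficit, so the next reward for that response is exponentially larger. The resulting update overshoots in turn. A given response rarely enters this cascade, but a single one can take over the softmax. We obtain three results.

**A sharp threshold and an exact collapse time.** Let $t_\star$ be the first step at which some past sample has a negative weight in the logits. This step is finite exactly when $\beta>\beta_c$ (Theorem 4.2). With a batch of order $\eta K$, sampled training follows exact training through step $t_\star$ (Theorem 5.2). For fixed $\eta$ and $\beta>\beta_c$, the objective one step later is $-(1+o(1))\gamma\log K$, which is asymptotically its minimum (Theorem 5.3).

**The sampling cost of overshoot.** Beyond $\beta_c$, reliable training requires a batch of order $\eta K\log K$, and this order suffices. At a small constant multiple of this size and a fixed learning rate, collapse takes $\Theta(\log^*K)$ steps, where $\log^*$ is the iterated logarithm (Theorem 5.4).

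**Collapse onto incorrect responses.** When a baseline is subtracted from the reward, overshoot turns penalized responses into dominant ones. Accuracy is protected on every sample path for $\beta\le\beta_c$. For every larger $\beta$ it can be lost almost entirely, even if each batch contains many copies of a typical response (Theorem 5.5).

## 2 Related work

**Momentum in policy optimization.** The closest work is Wang et al. (2026). We use their model, their linear representation of the sampling noise, and their device of stopping the noise at an exit time. They fix the problem and let $\eta\to0$, with constants that depend on $K$. Our results concern that dependence and are consistent with theirs. Chen et al. (2024) prove acceleration of exact softmax policy gradient by Nesterov momentum, and Feng et al. (2024) use momentum for variance reduction in NPG. Orvieto et al. (2019) study bias-corrected gradient memory in continuous time.

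**Failures of on-policy sampling.** Chung et al. (2021) and Mei et al. (2021) show that unregularized sampled NPG can commit to a suboptimal action with positive probability. Mei et al. (2022) show that a value baseline prevents this, and that it makes the expected reward nondecreasing on every path when rewards are deterministic. Sinha et al. (2026) attribute mode collapse to the probability factor in ordinary policy gradient and propose inverse probability scaling. The failure studied here occurs with KL regularization, with inverse probability weights, and with or without a baseline. It is caused by momentum, and it can occur at batch sizes for which the method without momentum is reliable.

**Proof techniques.** The sign analysis uses the classical link between three-term recurrences and Jacobi matrices (Gantmacher and Krein, 2002). The main lower bound plants a rare trajectory in one random coordinate and controls the second moment of the likelihood ratio. This method comes from minimax testing (Ingster and Suslina, 2003) and is related to planting in random constraint problems (Achlioptas and Coja-Oghlan, 2008).

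## 3 Preliminaries

### 3.1 Model and parameterization

**Basic setup.** Fix a prompt with $K$ responses, rewards $r(y)\in\{0,1\}$, and a full-support reference policy $q$. Policies have the form $\pi_\theta(y)\propto e^{\theta(y)}$, and the objective is
$$J(\theta)=\mathbb E_{y\sim\pi_\theta}[r(y)]-\gamma\,\mathrm{KL}(\pi_\theta\Vert q).$$
Training starts from $q$, whose accuracy is $p=\sum_yq(y)r(y)\in(0,1)$. Throughout, $h=\eta\gamma\in(0,1)$ and $\beta\in[0,1)$.

**Relative logits.** We write $\theta_t$ for the exact iterate and $\widehat\theta_t=\log q+z_t$ for the sampled iterate. The sampled policy, its normalizer and its accuracy are
$$\pi_t(y)=\frac{q(y)e^{z_t(y)}}{Z_t},\qquad Z_t=\sum_yq(y)e^{z_t(y)},\qquad p_t=\sum_y\pi_t(y)r(y).$$

### 3.2 Training dynamics

**Sampled updates.** Step $t$ draws $B$ independent responses from $\pi_t$. Let $N_t(y)$ count the draws equal to $y$, and put
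$$\mu_t(y)=B\pi_t(y),\qquad w_t(y)=N_t(y)/\mu_t(y),\qquad a_t(y)=r(y)-b_t .$$
The baseline $b_t\in[0,1]$ may depend on batches $0,\dots,t$. Each $w_t(y)$ has conditional mean one. With $s_t=\sum_{j=0}^{t-1}\beta^j$, the update is
$$z_{t+1}=z_t+\eta\sum_{k=0}^t\omega(t,k)\,(a_kw_k-\gamma z_k),\qquad \omega(t,k)=\frac{\beta^{t-k}}{s_{t+1}},\qquad z_0=0, \tag{1}$$
where products are coordinatewise. For $b_t=0$, this is the sampled update of Wang et al. (2026), up to a common shift of the logits.

**Response coefficients.** Set $\Psi(t,k)=0$ for $t\le k$, and for $t\ge k$ let
$$\Psi(t+1,k)=\Psi(t,k)+\eta\,\omega(t,k)-h\sum_{j=0}^t\omega(t,j)\Psi(j,k). \tag{2}$$
These coefficients are deterministic. By linearity,
$$z_t(y)=\sum_{k<t}\Psi(t,k)\,a_k(y)\,w_k(y). \tag{3}$$
The exact iterate is $\theta_t=\log q+\bar z_t r$, where $\bar z_t=\sum_k\Psi(t,k)$. Without a baseline, $\mathbb E[\widehat\theta_t]=\theta_t$ for all $t$.

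## 4 Deterministic case: the first negative weight

With exact gradients, the effect of overshoot is bounded.

**Lemma 4.1 (Bounded exact dynamics).** *For all $\beta\in[0,1)$ and $t\ge0$, we have $0\le\bar z_t\le2/\gamma$.*

The exact run therefore always has accuracy at least $p$ and objective at least $-2$. The sampled run also depends on the signs of the individual coefficients. Define
$$t_\star=\inf\{t:\Psi(t,k)<0\text{ for some }k\}.$$

**Theorem 4.2 (First sign change).** *We have $t_\star=\infty$ if and only if $\beta\le\beta_c$. If $\beta>\beta_c$, then $\Psi(\cdot,k)$ takes a negative value for every $k$, and*
$$\frac1h\le t_\star\le1+\frac{\pi}{\sqrt{h(1-\beta)-(1-\sqrt\beta)^2}} .$$
*In that case $\Psi(t,k)>0$ whenever $k\ge1$ and $0<t-k<t_\star$. In particular, only the first batch has a negative weight at step $t_\star$.*

Both results are proved in Appendix A.

## 5 Stochastic case: tracking and collapse

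We treat two overshooting regimes together.

- **(F)** The parameters $\eta$ and $\beta\in(\beta_c,1)$ are fixed.
- **(S)** We set $\beta=1-\eta/\rho$ for a fixed $\rho>1/(4\gamma)$. The learning rate is any number below a small constant $\eta_0(\gamma,\rho)$, and it may depend on $K$.

Regime (S) uses the scaling of Wang et al. (2026) and includes single-sample training. Unless stated otherwise, the constants $c,C,K_0$ may depend on $\gamma$, on $p$, on $(\eta,\beta)$ in (F) or $\rho$ in (S), and on the quantities fixed in each statement. They never depend on $K$ or $B$. We write $\log^*K$ for the number of logarithms needed to bring $K$ down to at most one.

Our main tool shows that overshoot is incompatible with a bounded normalizer unless the batch is large.

**Proposition 5.1 (Cascade).** *Assume (F) or (S), and fix $M\ge1$ and $\epsilon\in(0,1)$. Let $\mathcal R$ contain at least $K/M$ responses, all with the same reward and with reference probabilities in $[1/(MK),M/K]$. Call step $t$ regular if $1/M\le Z_t\le M$ and $|a_t|\ge1/M$ on $\mathcal R$. There are $c,C,K_0>0$ such that, for $K\ge K_0$ and $B\le c\,\eta K\log K$,*
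$$\mathbb P\big(\text{every step }t\le C\eta^{-1}\log^*K\text{ is regular}\big)\le\epsilon .$$

The responses interact through $Z_t$, so we cannot treat them as independent attempts at a rare event. We use a change of measure instead. Appendix B contains the full proof.

**Proof sketch.** Choose one response and oversample it in short bursts. Time each burst so that the previous one has made its logit negative. A burst of size $A$ then allows a next burst of size $e^{cA}$ at little cost in likelihood. After $O(\log^*K)$ bursts, the logit swings far above $\log K$. The total log likelihood ratio is $O(B/(\eta K))+o(\log K)$. If this is at most $\frac12\log K$, oversampling a randomly chosen response is statistically indistinguishable from ordinary training.

The next three subsections concern the **uniform problem**, in which $q$ is uniform, $pK$ responses are correct, and $b_t=0$.

### 5.1 A linear batch suffices until the first sign change

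**Theorem 5.2 (Tracking).** *Fix $d\ge1$. There are $c,C,K_0>0$, depending only on $\gamma,p,d$, with the following property. In the uniform problem, suppose that $K\ge K_0$ and $\eta K/B\le c$. Then for every $\beta\in[0,1)$, with probability at least $1-1/K$,*
$$\max_{t\le\min(t_\star,K^d)}\big|J(\widehat\theta_t)-J(\theta_t)\big|\le C\Big(\frac{\eta K}{B}+K^{-1/8}\Big).$$

The proof is in Appendix C. For $\beta\le\beta_c$, the bound covers all $K^d$ steps. For larger $\beta$, it covers at least the first $\min\{1/(\eta\gamma),K^d\}$ steps. Coefficients very close to one can therefore be reliable in short runs.

### 5.2 The policy collapses one step later

**Theorem 5.3 (Exact collapse time).** *In the uniform problem, assume (F), and let $K\to\infty$ with $B/K$ converging to any positive constant. Then $J(\widehat\theta_t)$ is bounded in probability for each $t\le t_\star$, whereas*
$$\frac{J(\widehat\theta_{t_\star+1})}{\log K}\longrightarrow-\gamma\qquad\text{in probability.}$$
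*Moreover, $J(\widehat\theta_t)\to-\infty$ in probability for every $t_\star<t<2t_\star$.*

The proof is in Appendix D. It shows that $\pi_{t_\star+1}$ puts mass $1-o(1)$ on the $K^{o(1)}$ correct responses drawn most often in the first batch. The conclusion holds however close $\beta$ is to $\beta_c$ and however large the limit of $B/K$ is.

### 5.3 The batch size needed under overshoot

**Theorem 5.4 (Critical batch size).** *In the uniform problem, assume (F) or (S). Fix $d\ge1$, $D>0$ and $\epsilon\in(0,1)$. There are $c,C,K_0>0$ such that the following hold for $K\ge K_0$.*

*(a) If $B\ge C\eta K\log K$, then with probability at least $1-1/K$,*
$$\max_{t\le K^d}|J(\widehat\theta_t)-J(\theta_t)|\le C/\log K .$$

*(b) If $B\le c\,\eta K\log K$, then with probability at least $1-\epsilon$,*
$$\min_{t\le C\eta^{-1}\log^*K}J(\widehat\theta_t)\le-D .$$

*(c) In regime (F), if $B\ge c'K\log K$ for any fixed $c'>0$, then as $K\to\infty$,*
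$$\max_{t\le\frac13\log^*K}|J(\widehat\theta_t)-J(\theta_t)|\to0\qquad\text{in probability.}$$

The proof is in Appendix E. Parts (a) and (b) determine the order of the required batch size. Part (c) shows that the iterated logarithm in (b) cannot be improved in regime (F).

### 5.4 With a baseline, accuracy collapses

Practical methods subtract a baseline from the reward. GRPO, for example, subtracts the mean reward of the group (Shao et al., 2024). Incorrect responses then receive negative updates, which overshoot can reverse.

**Theorem 5.5 (Accuracy dichotomy).**

*(a) For every reference policy, batch size and choice of baselines in $[0,1]$, we have $p_t\ge p$ on every sample path for all $t<t_\star$. For $\beta\le\beta_c$, this holds at all times.*

*(b) Suppose that one response is correct and has reference probability $p$, and that the others are equally likely. Use either a constant baseline $b\in(0,1]$ in regime (F) or (S), or the mean reward of the batch in regime (F) with $B\ge2$. For each $\epsilon\in(0,1)$, there are $c,C,K_0>0$ such that, for $K\ge K_0$ and $B\le c\,\eta K\log K$,*
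$$\mathbb P\Big(\min_{t\le C\eta^{-1}\log^*K}p_t\le\epsilon\Big)\ge1-\epsilon .$$

The proof is in Appendix F. Part (b) includes fixed small batches and applies however high the initial accuracy is.

## 6 Conclusion

The no-overshoot condition is the exact boundary between two behaviors of sampled NPG with EMA. Within it, a batch of order $\eta K$ suffices in the uniform problem, and accuracy never drops below its initial value. Beyond it, inverse probability weights amplify each overshoot, and batches much smaller than $\eta K\log K$ lead to collapse.

These results concern tabular policies with unclipped weights as $K$ grows. We report no experiments and make no claim about neural policies. We also leave open the long-run behavior after collapse.

**AI use statement.** This paper, including its proofs, was produced by an AI system.

## Appendix A. Proofs of Lemma 4.1 and Theorem 4.2

Multiply (2) by $s_{t+1}$ and subtract $\beta$ times the corresponding identity at $t-1$. For $u_t=\Psi(t,k)$ and $t>k$, this gives
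$$s_{t+1}(u_{t+1}-u_t)=\beta s_t(u_t-u_{t-1})-hu_t, \tag{4}$$
with $u_k=0$ and $u_{k+1}=\eta/s_{k+1}$. The residual $f_t=1-\gamma\bar z_t$ satisfies $f_0=1$ and $f_{t+1}=f_t-h\sum_k\omega(t,k)f_k$. It therefore satisfies (4) for $t\ge0$, where $s_0=0$.

*Proof of Lemma 4.1.* Put $d_t=f_{t+1}-f_t$ and $d_{-1}=0$, and multiply (4) by $2d_t$. Using $2d_td_{t-1}\le d_t^2+d_{t-1}^2$ and $s_{t+1}=1+\beta s_t$, we obtain
$$hf_{t+1}^2+(s_{t+1}+1-h)d_t^2\le hf_t^2+\beta s_td_{t-1}^2 .$$
Thus $hf_t^2+s_td_{t-1}^2$ is nonincreasing. Its initial value is $h$, so $|f_t|\le1$. ∎

*Proof of Theorem 4.2.* We write the coefficients as principal minors of one matrix.

**Determinant formula.** Define a symmetric tridiagonal matrix $H$, indexed by $0,1,2,\dots$, through
$$x^\top Hx=\sum_{j\ge1}s_j\big(x_{j-1}-\sqrt\beta\,x_j\big)^2 \tag{5}$$
for finitely supported $x$. Its entries are $H_{jj}=s_{j+1}+\beta s_j$ and $H_{j-1,j}=-\sqrt\beta s_j$. Let $H_{[i,j]}$ be its principal block on $\{i,\dots,j\}$. Comparing (4) with the recurrence for tridiagonal determinants gives
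$$\Psi(t,k)=\frac{\eta\det(H_{[k+1,t-1]}-hI)}{s_{k+1}\cdots s_t},\qquad f_t=\frac{\det(H_{[0,t-1]}-hI)}{s_1\cdots s_t}, \tag{6}$$
where an empty determinant equals one.

**The safe range.** The condition $\beta\le\beta_c$ is equivalent to $h\le h_c:=(1-\sqrt\beta)/(1+\sqrt\beta)$. We have
$$(x_{j-1}-\sqrt\beta x_j)^2\ge(1-\sqrt\beta)(x_{j-1}^2-\sqrt\beta x_j^2).$$
Since $s_j\le1/(1-\beta)$, we also have
$$s_{j+1}-\sqrt\beta s_j=1-(\sqrt\beta-\beta)s_j\ge\frac1{1+\sqrt\beta}.$$
Hence $H\succeq h_cI$. If $h\le h_c$, then (6) shows that all coefficients are nonnegative.

**Existence of a sign change.** Let $\beta>0$ and $n\ge2$. We claim that
$$\Psi(t,k)\ge0\text{ for all }t\le k+n\quad\Longrightarrow\quad H_{[k+1,k+n-1]}\succeq hI. \tag{7}$$
By (4), a first zero at a time $k<t<k+n$ would make $\Psi(t+1,k)$ negative. The proper leading minors of $H_{[k+1,k+n-1]}-hI$ are therefore positive, and its determinant is nonnegative. This proves (7).

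Substituting $x_{k+j}=\sin(\pi j/n)$, $0\le j\le n$, into (5) gives
$$\lambda_{\min}(H_{[k+1,k+n-1]})\le s_{k+n}\big(1+\beta-2\sqrt\beta\cos(\pi/n)\big)\le s_{k+n}\Big((1-\sqrt\beta)^2+\frac{\pi^2}{n^2}\Big). \tag{8}$$
The right side is below $h$ once
$$\pi^2/n^2<h(1-\beta)-(1-\sqrt\beta)^2=(1-\beta)(h-h_c).$$
For $h>h_c$, (7) now gives a negative value of every $\Psi(\cdot,k)$, together with the upper bound on $t_\star$.

**Location of the first sign change.** Let $t'$ be the first time at which $\Psi(t',0)<0$. By (7), $H_{[1,t'-2]}\succeq hI$. Since $s_j$ is strictly increasing, shifting a nonzero vector to the right strictly increases (5). Thus $H_{[k+1,k+t'-2]}\succ hI$ for $k\ge1$. By (6), $\Psi(t,k)>0$ for $k\ge1$ and $0<t-k<t'$. It follows that $t_\star=t'$.

Finally, $|f_k|\le1$ gives $f_t\ge1-ht$. If $t<1/h$, then $f_1,\dots,f_t$ are positive, so $H_{[0,t-1]}\succ hI$. Hence $t_\star\ge1/h$. ∎

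### A.1 Response bounds

Put $v_k=1+\log^+\frac1{\eta(k+1)}$, where $\log^+x=\max(\log x,0)$.

**Lemma A.1.** *(a) There is $C_0\ge1$, depending only on $\gamma$, such that for $k<t\le t_\star$,*
$$|\Psi(t,k)|\le C_0\eta v_k,\qquad\sum_k|\Psi(t,k)|\le C_0. \tag{9}$$

*(b) In regimes (F) and (S), (9) holds for all $t$ with a suitable $C_0$. There are also $c_0>0$ and positive integers $k_0,\ell_+,\ell_-\le C_0/\eta$, with $k_0\ge1/\eta$, such that*
$$|\Psi(t+1,k)-\Psi(t,k)|\le C_0\eta^2v_k\qquad(t\ge k_0,\ k\ge0), \tag{10}$$
$$\pm\Psi(t,k)\ge c_0\eta\qquad(k\ge k_0,\ |t-k-\ell_\pm|\le c_0/\eta). \tag{11}$$

*Proof.* As in Wang et al. (2026), the inequality $1/s_{j+1}\le1-\beta+1/(j+1)$ gives
$$\Omega(t,k):=\sum_{j=k}^{t-1}\omega(j,k)\le1+\sum_{j=k}^{t-1}\frac{\beta^{j-k}}{j+1}. \tag{12}$$

**Part (a).** Let $n=\lceil11/h\rceil$. If $1/(1-\beta)\ge n$, then the bound (8) with $k=0$ is at most $(1+\pi^2)/n<h$, so $t_\star\le n$. For $t\le t_\star$, the terms with $j\ge n$ in (12) are therefore either absent or sum to at most one. Hence
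$$\Omega(t,k)\le3+\log^+\frac{12}{h(k+1)}.$$
Summing (2) gives $\Psi(t,k)\le\eta\Omega(t,k)$ for $t\le t_\star$. The only negative coefficient in this range satisfies
$$\Psi(t_\star,0)\ge-h\max_{j<t_\star}\Psi(j,0)\ge-\eta\Omega(t_\star,0).$$
This proves the first bound. The second follows from
$$\sum_k|\Psi(t,k)|\le\bar z_t+2|\Psi(t,0)|\le\frac2\gamma+\frac{2h}\gamma\Big(3+\log\frac{12}h\Big)\le\frac{14}\gamma .$$

**Part (b).** Put $\alpha_t=1/s_{t+1}$ and $U_t=(u_t,(u_t-u_{t-1})/\eta)^\top$. Recurrence (4) becomes
$$U_{t+1}=G(\alpha_t)U_t,\qquad G(\alpha)=\begin{pmatrix}1-h\alpha&\eta(1-\alpha)\\-\gamma\alpha&1-\alpha\end{pmatrix},\qquad U_{k+1}=\alpha_k\begin{pmatrix}\eta\\1\end{pmatrix}.$$
The limiting matrix $G=G(1-\beta)$ has eigenvalues $\sqrt\beta e^{\pm i\phi}$, where $\phi\in(0,\pi/2)$ and
$$2\sqrt\beta(1-\cos\phi)=h(1-\beta)-(1-\sqrt\beta)^2 .$$
In (S), the right side is $\eta^2(4\gamma\rho-1)/(4\rho^2)+O(\eta^3)$. In both regimes, therefore, $\phi\asymp1-\beta\asymp\eta$ and $\|G-I\|=O(\eta)$. The Cayley–Hamilton theorem gives
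$$G^j=\beta^{j/2}\Big[\cos(j\phi)I+\frac{\sin(j\phi)}{\sin\phi}\big(G/\sqrt\beta-\cos\phi\,I\big)\Big],$$
so $\|G^j\|\le C\beta^{j/2}$.

Let $t_0=\lceil1/\eta\rceil$. For $t\ge t_0$, we have $\alpha_t=(1-\beta)(1+O(\beta^t))$, and hence $\|G(\alpha_t)-G\|\le C\eta\beta^t$. Expanding the product in these differences gives, for $t\ge i\ge t_0$,
$$\|G(\alpha_{t-1})\cdots G(\alpha_i)-G^{t-i}\|\le C\beta^{(t-i)/2}\Big(\prod_{j\ge i}(1+C\eta\beta^j)-1\Big)\le C\beta^{i+(t-i)/2}. \tag{13}$$

For $k\ge t_0$, it follows that $\|U_t\|\le C\eta\beta^{(t-k)/2}$. For $k<t_0$, (2) and (12) give
$$\max_{t\le t_0}|u_t|\le(1+h)^{t_0}\eta\,\Omega(t_0,k)\le C\eta v_k,\qquad|u_{t_0}-u_{t_0-1}|\le C\eta^2v_k .$$
Then (13) gives $\|U_t\|\le C\eta v_k$ for $t\ge t_0$. Since $\eta\sum_{k<t_0}v_k\le C$, these estimates prove (9) and (10).

For $k\ge t_0$, (13) also gives
$$\Psi(k+j,k)=\eta(1-\beta)\beta^{(j-1)/2}\frac{\sin(j\phi)}{\sin\phi}+O(\eta\beta^k).$$
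As $\phi<\pi/2$, there are integers $0<\ell_\pm\le2\pi/\phi$ with $\pm\sin(\ell_\pm\phi)\ge1/\sqrt2$. At these lags the main term has magnitude at least $c\eta$. It dominates the error when $k\ge k_0$ and $k_0$ is a large multiple of $1/\eta$. The increment bound (10) extends this to nearby lags, which proves (11). ∎

## Appendix B. Proof of Proposition 5.1

Put $L=\log K$ and $n=B/(\eta K)\le cL$, where $c\le1$. Throughout, $K$ is sufficiently large. Let $\nu_t(y)=\mu_t(y)/\eta$. For $y\in\mathcal R$, whenever $Z_t\in[1/M,M]$,
$$M^{-2}ne^{z_t(y)}\le\nu_t(y)\le M^2ne^{z_t(y)}. \tag{14}$$

Reveal the draws one at a time. A draw at step $t$ gives $y$ *mass* $1/\nu_t(y)$ if it equals $y$, and mass zero otherwise. Its conditional expected mass is $\eta/B$, and the total mass in step $t$ is $\eta w_t(y)$. For the response under consideration, put
$$X(t)=\sum_{k<t}v_k\,\eta w_k(y).$$
By (3), (9) and (10),
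$$|z_t(y)|\le C_0X(t),\qquad|z_{t+1}(y)-z_t(y)|\le C_0\eta X(t+1)\quad(t\ge k_0). \tag{15}$$

**Effect of a burst.** Let $(\ell_\downarrow,\ell_\uparrow)$ equal $(\ell_-,\ell_+)$ if the responses in $\mathcal R$ are correct, and $(\ell_+,\ell_-)$ otherwise. Fix $k\ge k_0$ and $\ell\in\{\ell_\downarrow,\ell_\uparrow\}$.

Suppose that certain draws, made in regular steps in $[k,k+c_0/\eta]$, give $y$ total mass $I$. Suppose also that $X(k)\le\sqrt I$, and that the other draws in steps $[k,k+\ell)$ give $y$ mass at most $\sqrt I$. By (11), the selected draws contribute at least $c_0I/M$ in magnitude to $z_{k+\ell}(y)$, with the sign indicated by $\ell$. By (9), the remaining terms contribute at most $2C_0\sqrt I$ in magnitude.

Set $c_1=c_0/(4M)$. Once $I$ exceeds a constant, we obtain
$$I\le X(k+\ell)\le2I,\qquad\begin{cases}z_{k+\ell}(y)\le-2c_1I,&\ell=\ell_\downarrow,\\ z_{k+\ell}(y)\ge2c_1I,&\ell=\ell_\uparrow.\end{cases} \tag{16}$$
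If $I\ge L^{9/8}$ and $\ell=\ell_\uparrow$, then $Z_{k+\ell}\ge e^{2c_1I}/(MK)>M$, so step $k+\ell$ is irregular.

**Small batches.** Suppose that $n\le L^{-2}$, and fix a large integer $j$. Only $o(K)$ draws occur before step $k_0+j$, so at least half of $\mathcal R$ remains undrawn. Undrawn responses have $z_t(y)=0$, and their total probability is at least $1/(2M^3)$ whenever $Z_t\le M$.

Except with probability $(1-1/(2M^3))^j$, either a step is irregular, or one of the first $j$ draws from step $k_0$ onward selects a previously undrawn $y\in\mathcal R$. By (14), that draw has mass $I\ge L^2/M^2$. The later draws within $\ell_\uparrow$ steps have expected mass at most $C_0$. By Markov's inequality, (16) applies with probability $1-o(1)$ and produces an irregular step. This proves the proposition for $n\le L^{-2}$. From now on, assume $n>L^{-2}$.

**Steering one response.** For each $y\in\mathcal R$, we define a new law $\mathbb Q_y$ of the draws. The update (1) is unchanged as a function of the draws. Fix a large constant $A_\circ$, and put $M'=eM^2$.

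Stage $j\ge0$ begins at step $k_j=k_0+j\ell_\downarrow$. Write $X_j=X(k_j)$ and $\nu_j=\nu_{k_j}(y)$. Call the stage *final* if $\nu_j<L^{-1/4}$, and define
$$A_j=\begin{cases}L^{9/8},&\text{final stage},\\A_\circ,&\text{nonfinal stage, }j=0,\\e^{c_1X_j/4},&\text{nonfinal stage, }j\ge1,\end{cases}\qquad n_j=\lceil M'A_j\nu_j\rceil,\qquad g_j=\frac{A_j^4n_j}{\nu_j}\ge1 .$$
The *window* consists of the first $\lceil B/(\eta A_j^2)\rceil$ draws from step $k_j$ onward. In this window, multiply the probability of $y$ by $g_j$ and reduce the other probabilities proportionally. Continue until these *boosted* draws have given $y$ mass $I_j\ge A_j$. All other draws have their usual law.

Boosting ends permanently after the final stage, upon observing an irregular step, or upon one of three failures:

1. $X_0>\sqrt{A_\circ}$.
2. A window ends before its target $A_j$ is reached.
3. The unboosted draws in steps $[k_j,k_j+\ell)$ give $y$ mass above $\sqrt{A_j}$. Here $\ell=\ell_\uparrow$ in the final stage and $\ell=\ell_\downarrow$ otherwise.

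We check $Z_t$ before batch $t$ and $a_t$ after it. Every boosting decision thus depends only on earlier draws.

**Growth of the bursts.** We prove by induction that every stage reached satisfies
$$X_j\le\min\{\sqrt{A_j},4L^{1/3}\},\qquad\text{and, for }j\ge1,\quad X_j\ge A_{j-1},\quad z_{k_j}(y)\le-c_1X_j. \tag{17}$$
For $j=0$, this holds because failure 1 has not occurred.

Assume (17) at stage $j$. A boosted draw occurs at a step $t$ with $t-k_j<1/(\eta A_j^2)\le c_0/\eta$ and $X(t)\le2A_j$. By (15), $|z_t(y)-z_{k_j}(y)|\le2C_0/A_j\le1$. Therefore
$$\nu_j/M'\le\nu_t(y)\le M'\nu_j. \tag{18}$$
In particular, $n_j$ boosted draws of $y$ suffice to reach the target.

If the stage is nonfinal and $j\ge1$, then (14) and (17) give
$$L^{-1/4}\le\nu_j\le M^2nA_j^{-4}. \tag{19}$$
Every nonfinal stage thus has $A_j\le L^{1/3}$ and $I_j\le A_j+M'L^{1/4}\le2L^{1/3}$. If stage $j+1$ is reached, (16) gives
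$$A_j\le X_{j+1}\le4L^{1/3},\qquad z_{k_{j+1}}(y)\le-c_1X_{j+1}.$$
Both possible values of $A_{j+1}$ exceed $X_{j+1}^2$. This completes the induction.

It follows that $A_{j+1}\ge A_j^2$, and that $A_{j+1}\ge e^{c_1A_j/4}$ when stage $j+1$ is nonfinal. For $x\ge A_\circ$, two applications of $x\mapsto e^{c_1x/4}$ give more than $e^x$. There are consequently $O(\log^*K)$ stages, and the construction ends by step $T=C\eta^{-1}\log^*K$.

We also have $\nu_j=O(n)$ by (14), (15) and (17). The boosted probability is at most $M'A_j^4n_j/(nK)=L^{O(1)}/K<1$, so $\mathbb Q_y$ is well defined.

**The steered run becomes irregular.** By Markov's inequality, failure 1 has probability at most $C/\sqrt{A_\circ}$. Failure 3 has conditional probability at most $C_0/\sqrt{A_j}$ in stage $j$.

By (18), each boosted draw equals $y$ with probability at least $A_j^4n_j\eta/(M'B)$. Failure 2 is therefore no more likely than a binomial variable with mean at least $A_j^2n_j/M'\ge A_jn_j$ falling below $n_j$. Chebyshev's inequality bounds this probability by $4/A_j$.

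Since $A_j\ge A_\circ^{2^j}$, the total failure probability is at most $C/\sqrt{A_\circ}$, with $C$ independent of $A_\circ$. Choose $A_\circ$ to make it at most $\epsilon/2$. If no failure or earlier irregular step occurs, (16) produces an irregular step after the final stage. Writing $E$ for the event that all steps through $T$ are regular, we have
$$\mathbb Q_y(E)\le\epsilon/2. \tag{20}$$

**Cost of steering.** Let $\mathcal L_y=d\mathbb Q_y/d\mathbb P$. A boosted draw contributes the factor $g_j$ if it equals $y$, and a factor at most one otherwise. Hence $\log\mathcal L_y\le\sum_jn_j\log g_j$.

By (14), (15) and (17), $\log^+(1/\nu_j)=O(L^{1/3})$. Also $\log g_j\le6\log A_j+\log^+(1/\nu_j)$. Thus
$$n_j\log g_j\le M'A_j\nu_j\big(6\log A_j+\log^+(1/\nu_j)\big)+O(L^{1/3}).$$
Since $\nu\log^+(1/\nu)\le1$, a nonfinal stage zero costs $O(n)+O(L^{1/3})$. By (19), a later nonfinal stage costs $O(n/A_j)+O(L^{1/3})$. The final stage costs $O(L^{7/8}\log L)$. If $c$ is small enough, then on every path
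$$\log\mathcal L_y\le Cn+o(L)\le L/2 .$$
Since $\mathbb E\mathcal L_y=1$, we obtain $\mathbb E\mathcal L_y^2\le\sqrt K$.

**Transfer to the original run.** A draw $Y$ at step $t$ multiplies the likelihood ratio for $y$ by
$$1+(g-1)\frac{\mathbf 1\{Y=y\}-\pi_t(y)}{1-\pi_t(y)},$$
where $g\ge1$ is determined by earlier draws. Indicators of distinct responses have negative covariance. The product of the likelihood ratios for $y\ne y'$ is therefore a supermartingale, so $\mathbb E[\mathcal L_y\mathcal L_{y'}]\le1$.

The average $\bar{\mathcal L}$ of $\mathcal L_y$ over $y\in\mathcal R$ thus has mean one and variance at most $\sqrt K/|\mathcal R|\le M/\sqrt K$. By (20),
$$\mathbb P(E)\le\mathbb E[\bar{\mathcal L}\mathbf 1_E]+\mathbb E|\bar{\mathcal L}-1|\le\epsilon/2+\sqrt M K^{-1/4}\le\epsilon. \qquad∎$$

## Appendix C. Proof of Theorem 5.2

For $\epsilon>0$, let $\zeta_\epsilon$ be the first step at which $\mu_t(y)<\eta/\epsilon$ for some $y$.

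**Lemma C.1.** *In the uniform problem, suppose that (9) holds for $t\le T$, where $T\le K^d$. There are $\epsilon_0,C,K_0>0$, depending only on $C_0,\gamma,p,d$, with the following property. If $\epsilon\le\epsilon_0$ and $K\ge K_0$, then with probability at least $1-1/K$, all $t\le\min(T,\zeta_\epsilon)$ satisfy*
$$|J(\widehat\theta_t)-J(\theta_t)|\le C(\epsilon+K^{-1/8}),\qquad Z_t\le e^{2/\gamma+1}.$$
*If $\epsilon\le\epsilon_0/\log K$, we may also include the conclusion $\min_yz_t(y)\ge-1$.*

*Proof of Theorem 5.2.* Take $T=\min(t_\star,\lfloor K^d\rfloor)$ and $\epsilon=e^{2/\gamma+2}\eta K/B$. By Lemma A.1(a), Lemma C.1 applies. On its event, every $t\le\zeta_\epsilon$ with $t<T$ satisfies $z_t\ge0$ by (3). Hence
$$\mu_t(y)=\frac{Be^{z_t(y)}}{KZ_t}\ge\frac\eta\epsilon. \tag{21}$$
This rules out $\zeta_\epsilon<T$ and proves the theorem. ∎

*Proof of Lemma C.1.* For each of the $m=pK$ correct responses, put
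$$\delta_t(y)=\sum_{k<\min(t,\zeta_\epsilon)}\Psi(t,k)(w_k(y)-1).$$
Then $z_t(y)=\bar z_t+\delta_t(y)$ for $t\le\zeta_\epsilon$. Incorrect responses have $z_t(y)=0$.

**Joint exponential moments.** Conditionally on the past, the counts in batch $k$ satisfy, for all real $x_y$,
$$\mathbb E\,e^{\sum_yx_y(N_k(y)-\mu_k(y))}\le\exp\sum_y\mu_k(y)(e^{x_y}-1-x_y).$$
Take $x_y=\lambda\Psi(t,k)/\mu_k(y)$ on a set $S$ of correct responses, and zero elsewhere. Using $e^x-1-x\le x^2e^{|x|}/2$ and iterating over $k$ gives
$$\mathbb E\,e^{\lambda\sum_{y\in S}\delta_t(y)}\le\exp\Big(|S|\frac{\lambda^2\epsilon}{2\eta}\sum_k\Psi(t,k)^2e^{|\lambda\Psi(t,k)|\epsilon/\eta}\Big). \tag{22}$$
This holds for every $\epsilon>0$ and every real $\lambda$.

If $|\lambda|\le1/(2C_0\epsilon)$, the inner exponent is at most $v_k/2$. Splitting the sum at $k+1=1/\eta$ and using (9), we obtain
$$\sum_k\Psi(t,k)^2e^{v_k/2}\le\sqrt e\,C_0^2\eta\Big(1+\int_0^1\frac{(1+\log(1/x))^2}{\sqrt x}\,dx\Big).$$
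For these $\lambda$, there is therefore a constant $C_1$ with
$$\mathbb E\,e^{\lambda\sum_{y\in S}\delta_t(y)}\le e^{C_1|S|\lambda^2\epsilon}. \tag{23}$$

**Empirical exponential moments.** Fix $t$ and a sign, and let $V_y=e^{\pm2\delta_t(y)}$. Apply (23) with $|S|=1$ and $|\lambda|=4d+12$. For small $\epsilon_0$, Markov's inequality and a union bound give
$$\mathbb P\big(\max_yV_y>\sqrt m\big)\le e\,m^{-d-2}.$$

Let $j=\lfloor m^{1/4}\rfloor$, and let $W$ be the sum of $V_{y_1}\cdots V_{y_j}$ over ordered tuples of distinct correct responses. By (23), $\mathbb EW\le(me^{4C_1\epsilon})^j$. Suppose that $\max_yV_y\le\sqrt m$ and $\sum_yV_y\ge me^{4C_1\epsilon}(1+2m^{-1/8})$. Then
$$W\ge\Big(\sum_yV_y-j\sqrt m\Big)^j\ge(me^{4C_1\epsilon})^j(1+m^{-1/8})^j .$$
By Markov's inequality, this has probability at most $\exp(-cm^{1/8})$.

Define $\psi_t(\lambda)=\log\big(m^{-1}\sum_ye^{\lambda\delta_t(y)}\big)$, where the sum is over correct responses, and let $\xi=4C_1\epsilon+2m^{-1/8}\le1$. A union bound gives $\psi_t(\pm2)\le\xi$ for all $t\le T$, with probability at least $1-1/(2K)$. Since $\psi_t$ is convex and vanishes at zero, on this event
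$$|\psi_t(1)|\le\xi/2,\qquad0\le\psi_t'(1)-\psi_t(1)\le\psi_t(2)-2\psi_t(1)\le2\xi .$$

**Objective comparison.** For $t\le\zeta_\epsilon$, Lemma 4.1 gives $Z_t=1-p+pe^{\bar z_t+\psi_t(1)}\le e^{2/\gamma+1}$. Let $F(u)=J(\log q+ur)$, so that $J(\theta_t)=F(\bar z_t)$ and $|F'(u)|\le|1-\gamma u|/4$. The chain rule for KL divergence gives
$$J(\widehat\theta_t)=F\big(\bar z_t+\psi_t(1)\big)-\gamma p_t\big(\psi_t'(1)-\psi_t(1)\big).$$
Hence $|J(\widehat\theta_t)-J(\theta_t)|\le C\xi$.

Finally, (23) with $\lambda=-c/\epsilon$ and small $c$ gives $\mathbb P(\delta_t(y)<-1)\le e^{-c/(2\epsilon)}$. When $\epsilon\le\epsilon_0/\log K$, a union bound over $t$ and $y$ proves the last assertion. ∎

## Appendix D. Proof of Theorem 5.3

We use two standard facts about a batch. First, Chernoff's bound gives
$$\mathbb P\big(N_k(y)>2\mu_k(y)+2\log K\mid\text{past}\big)\le K^{-2}. \tag{24}$$
Second, multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Consider a sum of indicators of distinct counts that are all nondecreasing, or all nonincreasing. Its variance is at most its mean. If the mean tends to infinity, the sum is within a factor of two of it with probability $1-o(1)$. We call this *count concentration*.

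For uniform $q$ and any nonempty set $S$, data processing gives
$$\mathrm{KL}(\pi_t\Vert q)\ge\pi_t(S)\log(K/|S|)-\log2. \tag{25}$$

**Lemma D.1.** *In the uniform problem, suppose that (9) holds at step $t$, and let $u\ge4C_0$. Except with probability $2^{-\lfloor2C_0K/u\rfloor}$,*
$$Z_t\ge e^{2u}\quad\Longrightarrow\quad\mathrm{KL}(\pi_t\Vert q)\ge\tfrac12\log\frac{u}{4C_0}-\log2 .$$

*Proof.* Let $Y(y)=\sum_k|\Psi(t,k)|w_k(y)\ge z_t(y)$. For $i$ distinct responses in one batch, the product of their weights has conditional mean $B(B-1)\cdots(B-i+1)/B^i\le1$. Expanding and conditioning on successive batches gives $\mathbb E\prod_{i=1}^jY(y_i)\le C_0^j$ for distinct $y_1,\dots,y_j$.

Let $S=\{y:z_t(y)\ge u\}$. The $j$th factorial moment of $|S|$ is at most $(C_0K/u)^j$. Taking $j=\lfloor2C_0K/u\rfloor$ gives $\mathbb P(|S|\ge4C_0K/u)\le2^{-j}$. If $Z_t\ge e^{2u}$, then $\pi_t(S)\ge1-e^{-u}\ge1/2$. Now apply (25). ∎

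*Proof of Theorem 5.3.*

**Before the collapse.** Let $t\le t_\star$, and suppose inductively that $Z_0,\dots,Z_{t-1}$ are bounded in probability. Since $z_k\ge0$ for $k<t$, we can make $\mathbb P(\zeta_\epsilon<t)$ arbitrarily small by choosing a small fixed $\epsilon$. For this $\epsilon$, (22) with $\lambda=2$ bounds $\mathbb Ee^{2\delta_t(y)}$ independently of $K$.

Thus $K^{-1}\sum_ye^{2z_t(y)}$ is bounded in probability, and so is $Z_t$. Since $Z_t\ge1-p$, Jensen's inequality gives
$$\mathrm{KL}(\pi_t\Vert q)\le\log\frac{K^{-1}\sum_ye^{2z_t(y)}}{(1-p)^2}.$$
This proves the first assertion.

All remaining statements hold with probability $1-o(1)$. We have $Z_k\le\log K$ for $k\le t_\star$. By (24), for all $y$ and all $k\le t_\star$,
$$w_k(y)\le2+Ce^{-z_k(y)}\log^2K. \tag{26}$$
In particular, $w_k(y)\le C\log^2K$ for $k<t_\star$.

**The first batch.** Fix $\alpha\in(0,1/4)$. Put $\Lambda=\log K/\log\log K$ and
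$$S_\alpha=\{y:r(y)=1,\ N_0(y)\ge(1-\alpha)\Lambda\}.$$
For $j=\Theta(\Lambda)$, the binomial tail is $\mathbb P(N_0(y)\ge j)=e^{-j\log j+O(j)}$. Count concentration and a union bound give
$$|S_\alpha|=K^{\alpha+o(1)},\qquad|S_{2\alpha}|=K^{2\alpha+o(1)},\qquad\max_yN_0(y)\le2\Lambda .$$
Let $\sigma=-\Psi(t_\star,0)K/B$, which converges to a positive constant. By Theorem 4.2 and (3), $z_{t_\star}(y)\ge-\sigma N_0(y)$. Together with (26), this gives
$$z_{t_\star+1}(y)\le Ce^{\sigma(1-2\alpha)\Lambda}\log^2K\qquad(y\notin S_{2\alpha}). \tag{27}$$

**A dominant response.** Start from $S_\alpha$. At each step $k=1,\dots,t_\star-1$, retain the responses with $w_k(y)\le2$. Each is retained with conditional probability at least $1/2$. By count concentration, $K^{\alpha+o(1)}$ responses survive. Each survivor satisfies
$$-2\sigma\Lambda\le z_{t_\star}(y)\le-\sigma(1-\alpha)\Lambda+2C_0,$$
and hence
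$$K^{-o(1)}\le\mu_{t_\star}(y)\le Ce^{-\sigma(1-\alpha)\Lambda}.$$

By the lower bound and count concentration, some survivor $y^\circ$ is drawn at step $t_\star$. By the upper bound, $w_{t_\star}(y^\circ)\ge ce^{\sigma(1-\alpha)\Lambda}$. Theorem 4.2 gives $\Psi(t,k)>0$ for $t_\star\le k<t<2t_\star$. Therefore, for $t_\star<t<2t_\star$,
$$z_t(y^\circ)\ge\Psi(t,t_\star)w_{t_\star}(y^\circ)-C\log^2K\ge ce^{\sigma(1-\alpha)\Lambda}. \tag{28}$$

**Objective values.** The factor $e^{\sigma\alpha\Lambda}$ exceeds every fixed power of $\log K$. Comparing (27) and (28) gives $\pi_{t_\star+1}(S_{2\alpha})=1-o(1)$. By (25),
$$(1-2\alpha-o(1))\log K\le\mathrm{KL}(\pi_{t_\star+1}\Vert q)\le\log K .$$
Since $\alpha$ is arbitrary, $J(\widehat\theta_{t_\star+1})/\log K\to-\gamma$.

Finally, (28) gives $Z_t\ge e^{2u}$ for $t_\star<t<2t_\star$, where $u=e^{\sigma\Lambda/2}=K^{o(1)}$. Lemma D.1 proves the last assertion. ∎

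## Appendix E. Proof of Theorem 5.4

**Part (a).** By Lemma A.1(b), Lemma C.1 applies with $T=\lfloor K^d\rfloor$ and $\epsilon=e^{2/\gamma+2}\eta K/B$. For large $C$, we have $\epsilon\le\epsilon_0/\log K$. The conclusions $z_t\ge-1$ and $Z_t\le e^{2/\gamma+1}$ imply (21). Thus $\zeta_\epsilon>T$, and the objective bound follows.

**Part (b).** Choose a constant $u\ge4C_0$ such that
$$1-\gamma\Big(\tfrac12\log\frac u{4C_0}-\log2\Big)\le-D .$$
Apply Proposition 5.1 to the correct responses, with failure probability $\epsilon/2$ and $M=\max\{e^{2u},1/p,1/(1-p)\}$. On these responses $a_t=1$, and $Z_t\ge1-p$ always holds. An irregular step must therefore have $Z_t>e^{2u}$.

Since $B\ge1$, the hypothesis gives $1/\eta\le cK\log K$. The horizon is thus at most $K^2$ for large $K$. Lemma D.1 holds at all these steps with probability $1-o(1)$, which proves (b).

**Part (c).** Let $R_t=\max_{k\le t}\|z_k\|_\infty$. Then $\mu_t(y)\ge c'e^{-2R_t}\log K$. By (9) and (24), with probability $1-o(1)$,
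$$R_{t+1}\le C_0\big(2+2e^{2R_t}/c'\big)\qquad(t\le\log^*K).$$
The right side is at most $\exp(\exp R_t)$ once $R_t$ exceeds a constant. Hence $\log^*R_t\le2t+O(1)$.

For $t\le\frac13\log^*K$ and large $K$, it follows that $R_t\le\frac18\log\log K$, and so $\mu_t(y)\ge c'(\log K)^{3/4}$. Lemma C.1 with $\epsilon=(\log K)^{-1/2}$ completes the proof. ∎

## Appendix F. Proof of Theorem 5.5

**Part (a).** For $t<t_\star$, all coefficients in (3) are nonnegative. Thus $z_t\ge0$ on correct responses and $z_t\le0$ on incorrect ones. This gives $p_t/(1-p_t)\ge p/(1-p)$.

**Part (b), constant baseline.** Let $y^\star$ be the correct response, and suppose that $p_t>\epsilon$ throughout the horizon. Then $w_t(y^\star)\le1/\epsilon$, so $|z_t(y^\star)|\le C_0/\epsilon$ by (9). Consequently,
$$pe^{-C_0/\epsilon}\le Z_t=\frac{pe^{z_t(y^\star)}}{p_t}\le\frac{e^{C_0/\epsilon}}\epsilon .$$
On the incorrect responses, $|a_t|=b$. Every step is therefore regular for this set, with a suitable constant $M$. By Proposition 5.1, this event has probability at most $\epsilon/2$.

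**Part (b), batch mean with $B\ge\log K$.** When $p_t>\epsilon$, Chernoff's bound gives $\mathbb P(b_t<\epsilon/2\mid\text{past})\le e^{-B\epsilon/8}$. In regime (F), the horizon contains $O(\log^*K)$ steps. Outside an event of probability $o(1)$, the preceding argument therefore applies with $|a_t|\ge\epsilon/2$.

**Part (b), batch mean with $2\le B<\log K$.** A batch with constant rewards has $a_kw_k=0$. The policy therefore stays at $q$ until the first batch containing both rewards. Each batch until then contains both with probability at least $2p(1-p)$, so the index of this batch is bounded in probability.

Condition on this index being $k$. The batch contains an incorrect response $y$ with $a_k(y)w_k(y)\le-(K-1)/B^2$. By Theorem 4.2, $\Psi(t,k)<0$ for some $t$ that does not depend on $K$ or $B$. The later terms in $z_t(y)$ have expected absolute sum at most $C_0$. Also $z_t(y^\star)$ is bounded in probability, because $\mathbb E|z_t(y^\star)|\le C_0$.

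Hence $z_t(y)-z_t(y^\star)\ge cK/\log^2K$ with probability $1-o(1)$. On this event,
$$p_t\le\frac{\pi_t(y^\star)}{\pi_t(y)}\le\frac{pK}{1-p}\,e^{-cK/\log^2K}\longrightarrow0. \qquad∎$$
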